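# The Lazy Softmax: Learning with Many Classes in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax classifier with $k$ classes needs on the order of $k$ training examples, and each gradient step costs on the order of $k$ operations. The hierarchical softmax and negative sampling make the steps cheaper, but neither is guaranteed to reach the accuracy of the full softmax in subquadratic total time.

We introduce the lazy softmax, a hierarchical softmax whose branching probabilities are computed on demand. When the labels follow a softmax model, it learns from scratch and predicts $q$ test points with excess cross entropy at most $\epsilon$ in total time $k^{3/2}+qk$. This bound omits factors polynomial in the dimension, the weight norm, $1/\epsilon$ and $\log k$. It holds for every bounded feature distribution and every class geometry. In contrast, under the Hitting Set Conjecture, no method that outputs a weight matrix achieves an exponent below 2, even with a good label metric of bounded doubling dimension.

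## 1 Introduction

The number of classes $k$ enters the cost of training a softmax classifier twice. Stochastic gradient descent (SGD) has generalization error $O(\sqrt{k/n})$ after $n$ examples, and it scores all $k$ classes on each example. Reaching a fixed accuracy therefore takes time quadratic in $k$.

Wang and Izbicki (2022) divide the remedies into two kinds. Their tree loss uses a metric on the labels to improve generalization, but still scores every class. The hierarchical softmax scores few classes, but gives up accuracy. They suggest combining the two kinds and leave this unexplored. We study the underlying question: can one obtain the accuracy of the full softmax without its quadratic cost?

We show that one can, and that no label metric is needed. The table gives the costs of training and then predicting $q$ points, up to the factors omitted in the abstract.

| Method | Examples | Total time |
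|---|---|---|
| SGD on the cross entropy | $k$ | $k^2+qk$ |
| Lazy softmax, $1\le m\le\sqrt k$ | $km$ | $k^2/m+qk$ |
| Lazy softmax, $m=\sqrt k$ | $k^{3/2}$ | $k^{3/2}+qk$ |

In the last row, the time per training example depends only polylogarithmically on $k$. Once $q\ge\sqrt k$, the total time is optimal up to the omitted factors, because the output consists of $qk$ probabilities. To our knowledge, this is the first guarantee with an exponent below 2 and polynomial dependence on all the other parameters.

The lazy softmax never forms a full weight matrix, and our second result explains why. A subquadratic algorithm that outputs an accurate weight matrix would give a subquadratic algorithm for Hitting Set. This covers every loss, reparameterization and negative sampler used to train a linear output layer, including the tree loss.

Section 2 reviews earlier approaches and Section 3 fixes notation. Section 4 describes the algorithm, Section 5 states the results, and the Appendix proves them.

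## 2 Related Work

On the statistical side, the tree loss shares parameters among similar classes to reduce the number of examples. Our algorithm goes in the other direction and spends examples to save time. Daniely et al. (2013) established a trade-off of this kind for halfspaces over sparse vectors.

On the computational side, the hierarchical softmax (Morin and Bengio, 2005) changes the model, and trees of linear classifiers can have large approximation error (Daniely et al., 2012). Guarantees for learned trees rest on weak learning assumptions (Choromanska and Langford, 2015). Ma and Collins (2018) prove that a form of negative sampling is consistent, but their efficiency results are asymptotic and require many negatives. Adaptive samplers reduce the bias or noise of the gradient (Rawat et al., 2019; Bamler and Mandt, 2020), without giving a worst-case bound like ours.

Our algorithm uses several classical ideas. McFadden (1978) used the fact that a softmax restricted to a subset of classes is again a softmax. Platt et al. (2000) evaluate only a few pairwise classifiers per test point, and Bottou and Vapnik (1992) postpone training until the test point is known. Our rule for reconciling pairwise estimates adapts the quadratic coupling of Wu et al. (2004). Our solver is a box-constrained Newton method in the style of Cohen et al. (2017). The new steps are to fit each comparison together with random other classes, to share each fit among many test points, and to assemble the results with additive control of the error.

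Backurs et al. (2017) proved conditional quadratic lower bounds for high-accuracy empirical risk minimization. Our reduction concerns excess risk, and it lets the learner draw as many examples as it has time for. Its outer steps follow Rohatgi (2019), who showed that finding orthogonal partners for most vectors suffices to solve Hitting Set. The encoding as a learning problem is new.

## 3 Problem Setting

Examples $(x,y)\in\mathbb R^d\times[k]$, with $k\ge2$, are drawn independently from an unknown distribution. A matrix $W$ with rows $w_i$ defines
$$p_W(i\mid x)=\frac{\exp(w_i^Tx)}{\sum_{j}\exp(w_j^Tx)}.$$
Write $p^*(\cdot\mid x)$ for the true conditional distribution. The excess cross entropy of a prediction $\hat p$ at $x$ is $\mathrm{KL}(p^*(\cdot\mid x)\,\|\,\hat p)$.

The learner may draw labeled examples. It also receives $q\ge1$ independent unlabeled test points from the same distribution, and must return a probability vector for each. We count all operations spent on training and prediction. Arithmetic, comparisons, elementary functions and random draws have unit cost.

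## 4 The Lazy Softmax

The inputs are a norm bound $B\ge1$, an accuracy $\epsilon\in(0,1/2]$, and a parameter $1\le m\le\sqrt k$, which we round down to a power of two. Let $K=2^L$ be the power of two in $[2k,4k)$, and set
$$\Lambda=\log(kdB/\epsilon),\qquad \eta=c_0\epsilon/\Lambda,\qquad A=\lceil C_0\Lambda^4/\eta\rceil .$$
Here $c_0$ is a small absolute constant and $C_0$ is a large one. The notation $\tilde O$ hides powers of $\Lambda$. For $1\le l\le L$, define
$$m_l=\min(2^l,m),\qquad s_l=2^l/m_l,\qquad n_l=AdKm_l .$$

### 4.1 Restricted Fits

We first split the frequent classes. Draw $K-k$ examples, and give each class one more *copy* than the number of times it appeared. This makes $K$ copies in total.

Next draw $n_L$ fresh examples, and replace each label by a uniformly random copy of it. Until the final step, "label" means copy. If, for some $l$, a label occurs more than $48n_l\log(k/\eta)/k$ times among the first $n_l$ examples, the algorithm aborts and outputs uniform distributions.

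Give label $i$ the offset $o_i=-\log c_i$, where $c_i$ is the number of copies of its class. For $S\subseteq[K]$, $i\in S$ and $W\in[-B,B]^{S\times d}$, define
$$p_{S,W}(i\mid x)=\frac{\exp(o_i+w_i^Tx)}{\sum_{j\in S}\exp(o_j+w_j^Tx)},\qquad F_S(W)=-\sum_{(x,y):\,y\in S}\log p_{S,W}(y\mid x).$$
A *fit on $S$ at height $l$* takes this sum over the first $n_l$ examples. It returns an approximate minimizer $\hat W_S$, computed by the solver of Lemma 2 with fresh randomness.

### 4.2 The Tree

Place the labels at the leaves of a complete binary tree in any order, and identify each node with its set of leaves. Process the test points in pools of size $q_0=AK/m$, filling the last pool with freshly drawn points.

For each point $x_t$ in a pool and each node $v$, we compute a nonnegative unit vector $f_{t,v}$ supported on $v$. Its squared entries estimate the label distribution conditional on $v$. At a leaf it is the coordinate vector.

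For $l=1,\dots,L$, partition the pool uniformly at random into batches of size $s_l$. Then do the following at each node $v$ of height $l$, with children $v'$ and $v''$.

1. **Draw representatives.** Each point $t$ independently draws $i_{t,1},\dots,i_{t,L}$ from $f_{t,v'}^2$ and $i_{t,L+1},\dots,i_{t,2L}$ from $f_{t,v''}^2$. Let $\phi_{t,a}>0$ be the entry at $i_{t,a}$ of the corresponding vector $f$.

2. **Fit.** For each batch and each pair $1\le a<b\le2L$, draw a set $R$ containing each leaf of $v$ independently with probability $1/m_l$. Perform a fit on
$$S=R\cup\{i_{t,a},i_{t,b}:t\text{ in the batch}\}.$$

3. **Compare.** Fix a point $t$ and drop its index. Using its batch's fit for $(a,b)$, let $(\beta_{ab},\beta_{ba})$ be the unit vector in the direction of
$$\Big(\sqrt{p_{S,\hat W_S}(i_a\mid x)}\big/\phi_a,\ \sqrt{p_{S,\hat W_S}(i_b\mid x)}\big/\phi_b\Big).$$
Define the quadratic form $\Psi(z)=\sum_{a<b}(\beta_{ba}z_a-\beta_{ab}z_b)^2$ on $\mathbb R^{2L}$.

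4. **Merge.** Find a nonnegative unit vector $\hat z$ with $\Psi(\hat z)\le2\min_{\|z\|=1}\Psi(z)$. Let $f_v$ be the normalization of
$$\Big(\sum_{a\le L}\hat z_a\Big)f_{v'}+\Big(\sum_{a>L}\hat z_a\Big)f_{v''}.$$

At the root, square the entries of $f_{t,\mathrm{root}}$ and add up the copies of each class. Mix the result with the uniform distribution on $[k]$, giving the latter weight $\eta$. This is the output $\hat p_t$.

### 4.3 Intuition

A fit on $s$ labels has total error about $s/n$, but it compares about $s^2$ pairs. When the labels are random, each pair's share of the error is about $1/(sn)$. There are $k^2$ pairs, so $sn\approx k^2$ makes the error small even when summed over all of them.

The tree asks for only polylogarithmically many comparisons at each node, so most pairs are never examined. A fit at the root uses about $sn/k\approx k$ examples and costs about $sk$. It has room for the representatives of $s$ test points, which brings the cost per point down to $k$.

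### 4.4 Implementation Notes

The examples are indexed by label, so a fit reads only its own examples. Step 3 needs only two logits, since the normalizer cancels.

For Step 4, let $G$ be the matrix of $\Psi$. If $G$ is singular, take a null vector. Otherwise take the column of $G^{-L}$ with the smallest Rayleigh quotient. By Hölder's inequality, that quotient is at most
$$\frac{\operatorname{tr}G^{1-2L}}{\operatorname{tr}G^{-2L}}\le(2L)^{1/(2L)}\lambda_{\min}(G)\le2\lambda_{\min}(G).$$
Taking absolute values of the entries does not increase $\Psi$. Thus $\hat z$ costs $\mathrm{poly}(L)$ operations.

## 5 Theoretical Results

We make two assumptions.

**Assumption 1.** The features satisfy $\|x\|_2\le1$.

**Assumption 2.** There is a matrix $W^*$ with $\|w_i^*\|_2\le B$ for all $i$ and $p^*=p_{W^*}$.

The norm bounds are those of Wang and Izbicki (2022), after rescaling. Assumption 2 also requires the model to be well specified, which they do not assume.

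After splitting, the labels follow a softmax with the offsets $o_i$, in which each copy has the weight vector of its class. We denote this distribution by $p(\cdot\mid x)$ and still write $W^*$ for its weights. Conditioning on $y\in S$ gives $p_{S,W^*}$. We measure the error of a restricted model by
$$h_S(W,x)=\sum_{i\in S}\Big(\sqrt{p(i\mid x)}-\sqrt{p(S\mid x)\,p_{S,W}(i\mid x)}\Big)^2 .$$

The first two lemmas show that restricted fits are accurate and cheap.

**Lemma 1.** Let $F_S$ be formed from $n$ examples. With probability at least $1-\zeta$, all nonempty $S$ and all $W\in[-B,B]^{S\times d}$ satisfy
$$n\,\mathbb E_xh_S(W,x)\le F_S(W)-F_S(W^*)+O\big(|S|d\log(KBdn/\zeta)\big).$$

**Lemma 2.** Suppose that $n_S$ examples have labels in $S$. A randomized solver finds $\hat W_S$ with $\mathbb EF_S(\hat W_S)\le\min F_S+2|S|$ in $\tilde O\big(B^2d^3|S|(n_S+|S|)\big)$ operations.

Apply Lemma 1 at each height with $\zeta=\eta/L$. With probability at least $1-\eta$ the training sample is *good*, meaning that
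$$\mathbb E_{x,\mathrm{solver}}\,h_S(\hat W_S,x)\le\frac{\kappa|S|}{n_l}\quad\text{for every $S$ and every height $l$},\tag{1}$$
where $\kappa=O(d\log(KBdn_L/\eta))$.

Next we follow the error up the tree. Let $u_t$ be the vector with entries $\sqrt{p(i\mid x_t)}$. Let $\mathrm{err}_t(v)$ be the squared distance from the restriction of $u_t$ to $v$ to the line spanned by $f_{t,v}$. For a node $v$ of height $l$ and a set $Q\subseteq v$, define
$$g_{v,Q}(x)=\min\Big\{1,\ m_l^2\,\mathbb E_{R,\mathrm{solver}}\,h_{Q\cup R}(\hat W_{Q\cup R},x)\Big\},$$
with $R$ as in Step 2 and $h_\emptyset=0$. Let $Q_{ab}$ be the set of representatives with indices $a$ and $b$ drawn at $v$ by the *other* members of the batch of $t$.

**Lemma 3.** Condition on the training sample, the pool, all lower heights, the current batches and the other points' representatives. Then
$$\mathbb E\,\mathrm{err}_t(v)\le\Big(1+\frac2L\Big)\big(\mathrm{err}_t(v')+\mathrm{err}_t(v'')\big)+24\sum_{a<b}g_{v,Q_{ab}}(x_t).$$

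We cannot apply (1) directly to the last term. The other points may have shared fits with $x_t$ at lower heights, so $Q_{ab}$ depends on $x_t$. Drawing new batches from a large pool makes this dependence harmless.

**Lemma 4.** For a good training sample and a node $v$ of height $l$,
$$\mathbb E\,g_{v,Q_{ab}}(x_t)\le\frac{12\kappa s_lm_l^2}{n_l}+\frac{4(s_l-1)\log K}{q_0}.$$

These lemmas give the main result.

**Theorem 1.** Under Assumptions 1 and 2, for every $q\ge1$ and $1\le m\le\sqrt k$, the lazy softmax satisfies
$$\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid x_t)\,\|\,\hat p_t\big)\le\epsilon\qquad(t=1,\dots,q).$$
It draws $\tilde O(kmd/\epsilon)$ examples, and its expected number of operations is
$$\tilde O\left(\frac{B^2d^4}{\epsilon}\Big(\frac{k^2}{m\epsilon}+qk\Big)\right).$$
For $m=\sqrt k$, the total time is $(k^{3/2}+qk)\,\mathrm{poly}(d,B,1/\epsilon,\log k)$.

By Pinsker's inequality, the most probable class under $\hat p_t$ has expected top-1 error within $\sqrt{2\epsilon}$ of the Bayes error.

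We now turn to methods that output weights. The *Hitting Set* problem gives two lists of $N$ vectors in $\{0,1\}^r$. It asks whether some vector in the first list is orthogonal to no vector in the second.

**Theorem 2.** Fix constants $\delta>0$ and $C$. Suppose that a learner runs in time $O(k^{2-\delta}(dB/\epsilon)^C)$. Suppose also that, under Assumptions 1 and 2, it outputs with probability at least $2/3$ a weight matrix and biases whose softmax has average excess cross entropy at most $\epsilon$. Then, for some $\gamma>0$, Hitting Set with $r\le N^\gamma$ has a randomized algorithm running in time $O(N^{2-\gamma})$.

The conclusion also holds if the learner is given a label metric $D$ of doubling dimension $c$ with
$$D(i,j)\le\|w_i^*-w_j^*\|_2\le2D(i,j),$$
and its running time is multiplied by an arbitrary function of $c$.

The Hitting Set Conjecture (Abboud et al., 2016) rules out such an algorithm already for $r=\log^2N$. Several neighboring hypotheses were refuted in 2026, including those for 3SUM and APSP (Alman and Vassilevska Williams, 2026). We know of no refutation of this one, but we state Theorem 2 as a reduction for that reason. Theorem 1 uses no conjecture.

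## 6 Conclusion

The predictions of a $k$-class softmax model can be learned in time $k^{3/2}+qk$, up to polynomial factors in the other parameters. Under the Hitting Set Conjecture, its weight matrix cannot be learned in subquadratic time, even with a good label metric.

The algorithm has three limitations. It needs a well-specified model, it uses more examples than the full softmax, and its cost of $k$ per prediction is amortized over a pool. We have not optimized the polynomial factors or run experiments. It remains open whether $3/2$ is the best exponent for a single test point, and whether subquadratic learning is possible under misspecification.

## References

- A. Abboud, V. Vassilevska Williams and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. SODA, 2016.
- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
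- A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS, 2017.
- R. Bamler and S. Mandt. Extreme classification via adversarial softmax approximation. ICLR, 2020.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.
- L. Bottou and V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.
- A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. NeurIPS, 2015.
- M. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.
- A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. NeurIPS, 2012.
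- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. EMNLP, 2018.
- D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.
- F. Morin and Y. Bengio. Hierarchical probabilistic neural network language model. AISTATS, 2005.
- J. Platt, N. Cristianini and J. Shawe-Taylor. Large margin DAGs for multiclass classification. NeurIPS 12, 2000.
- A. Rawat, J. Chen, F. Yu, A. Suresh and S. Kumar. Sampled softmax with random Fourier features. NeurIPS, 2019.
- D. Rohatgi. Conditional hardness of earth mover distance. arXiv:1909.11068, 2019.
- Y. Wang and M. Izbicki. The tree loss: improving generalization with many classes. AISTATS, 2022.
- W. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
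- T.-F. Wu, C.-J. Lin and R. Weng. Probability estimates for multi-class classification by pairwise coupling. *JMLR*, 2004.

## A Theoretical Results (Supplement)

### A.1 Background

Write $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. This quantity is at most $\|p-p'\|_1$, and merging outcomes does not increase it. Lemma 5 of Birgé and Massart (1998) states that
$$\mathrm{KL}(p\,\|\,p')\le\Big(2+\log\max_i\frac{p_i}{p_i'}\Big)H^2(p,p').\tag{2}$$

We also use Theorem 1 of Jaggi (2013). Let $\Phi$ be a linear function plus a positive semidefinite quadratic form $M$, and let $\mathcal T$ be a compact convex set. After $T\ge1$ steps, the Frank–Wolfe method minimizes $\Phi$ over $\mathcal T$ to within
$$\frac4{T+2}\max_{U,U'\in\mathcal T}M(U-U').\tag{3}$$
Each step takes one gradient evaluation and one linear minimization over $\mathcal T$.

### A.2 Bounding the Restricted Fits

**Proof of Lemma 1.** We use the standard likelihood ratio argument, as in Wong and Shen (1995). Fix $S$ and $W$. Given $x$, one example contributes to $\exp(-\frac12[F_S(W)-F_S(W^*)])$ a factor with mean
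$$1-p(S\mid x)+\sum_{i\in S}\sqrt{p(i\mid x)\,p(S\mid x)\,p_{S,W}(i\mid x)}=1-\tfrac12h_S(W,x).\tag{4}$$
By independence and Markov's inequality, the bound
$$n\,\mathbb E_xh_S(W,x)\le F_S(W)-F_S(W^*)+2\tau$$
fails with probability at most $e^{-\tau}$.

Take a grid of $[-B,B]$ with spacing at most $1/(n\sqrt d)$ and at most $4Bnd$ points. Put $J=K(4Bnd)^d$. There are at most $J^s$ pairs $(S,W)$ with $|S|=s$ and $W$ on the grid. Choosing $\tau=s\log(2J)+\log(1/\zeta)$ makes the total failure probability at most $\zeta$.

Rounding an arbitrary $W$ to the grid changes each logit by at most $1/n$, and each log probability by at most $2/n$. It therefore changes $F_S$ by at most 2. By (4), it changes $h_S$ by at most $2(e^{1/n}-1)\le4/n$. ∎

**Proof of Lemma 2.** Write $F=F_S$, and let $W^\circ$ minimize $F$ over the box $[-B,B]^{S\times d}$. Start from $W=0$. The offsets lie in $[-\log K,0]$, so $F(0)\le2n_S\log K$.

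At an iterate $W$, let $\mathcal T$ be the set of steps $U$ that keep $W+U$ in the box and have all entries at most $1/(2\sqrt d)$ in absolute value. The set $\mathcal T$ is itself a box. For the $t$-th example with label in $S$, put $p_t=p_{S,W}(\cdot\mid x_t)$. The Hessian form of $F$ at $W$ is
$$V(U)=\sum_t\operatorname{Var}_{i\sim p_t}(U_i^Tx_t).$$
A step in $\mathcal T$ changes each logit by at most $1/2$. It thus changes each probability, and hence each variance, by a factor in $[1/e,e]$. Taylor's theorem gives
$$\frac{V(U)}{2e}\le F(W+U)-F(W)-\langle\nabla F(W),U\rangle\le\frac{eV(U)}2\qquad(U\in\mathcal T).\tag{5}$$

Forming the Hessian directly is too slow, so we use a random substitute. Draw $j_t\sim p_t$ and set
$$\tilde V(U)=\sum_t\sum_{i\in S}p_t(i)\big((U_i-U_{j_t})^Tx_t\big)^2,\qquad\Phi(U)=\langle\nabla F(W),U\rangle+\frac e2\tilde V(U).$$
A variance is at most the second moment about any point, so $V\le\tilde V$ always. Hence $F(W+U)\le F(W)+\Phi(U)$ on $\mathcal T$. Moreover, $\mathbb E\tilde V(U)=2V(U)$ for each fixed $U$.

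Let $U_0=(W^\circ-W)/(4B\sqrt d)$, which lies in $\mathcal T$. Put $a=1/(2e^2)$ and $\mu=a/(4B\sqrt d)$. The left side of (5) and convexity give
$$\mathbb E\Phi(aU_0)=a\Big(\langle\nabla F(W),U_0\rangle+\frac{V(U_0)}{2e}\Big)\le a\big(F(W+U_0)-F(W)\big)\le-\mu\big(F(W)-F(W^\circ)\big).$$
Take a step that minimizes $\Phi$ over $\mathcal T$ to within $\mu|S|$. The next iterate $W'$ satisfies
$$\mathbb EF(W')-F(W^\circ)\le(1-\mu)\big(F(W)-F(W^\circ)\big)+\mu|S|.$$
After $\lceil\mu^{-1}\log(2+2n_S\log K)\rceil$ iterations, the expected gap is at most $1+|S|$.

Each of the $n_S|S|$ terms of $\tilde V$ touches at most four $d\times d$ blocks of its matrix. So $\Phi$ can be assembled in $O(d^2|S|(n_S+|S|))$ operations. Since $\tilde V(U-U')\le4n_S$ for $U,U'\in\mathcal T$, bound (3) shows that $O(1+n_S/(\mu|S|))$ Frank–Wolfe steps suffice. Each costs $O(|S|^2d^2)$. Multiplying by the number of iterations gives the stated cost. ∎

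### A.3 Bounding the Lazy Softmax

**Proof of Lemma 3.** Drop the index $t$. Since $\mathrm{err}(v)\le1$, we may assume that every $g_{v,Q_{ab}}(x)<1$, so that none is truncated.

Let $c=(\langle u,f_{v'}\rangle,\langle u,f_{v''}\rangle)$. Let $\Pi:\mathbb R^{2L}\to\mathbb R^2$ average each half of the coordinates. The vectors $f_{v'}$ and $f_{v''}$ are orthonormal, so
$$\mathrm{err}(v)=\mathrm{err}(v')+\mathrm{err}(v'')+\operatorname{dist}^2(c,\mathbb R\,\Pi\hat z).\tag{6}$$
Put $z_a=u(i_a)/\phi_a$. Since $\Pi$ is a contraction,
$$\operatorname{dist}^2(c,\mathbb R\,\Pi\hat z)\le2\|c-\Pi z\|^2+2\operatorname{dist}^2(z,\mathbb R\hat z).\tag{7}$$

*Sampling error.* For $a\le L$, the variable $z_a$ has mean $c_1$ and second moment at most $\sum_{i\in v'}u(i)^2$. Its variance is therefore at most $\mathrm{err}(v')$. The same argument applies to $v''$. By independence,
$$\mathbb E\|c-\Pi z\|^2\le\big(\mathrm{err}(v')+\mathrm{err}(v'')\big)/L.\tag{8}$$

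*Coupling error.* Write $\psi_{ab}(z)=\beta_{ba}z_a-\beta_{ab}z_b$. Computing a $2\times2$ determinant in the orthonormal basis formed by $(\beta_{ab},\beta_{ba})$ and its normal gives
$$|z_a\hat z_b-z_b\hat z_a|\le|\psi_{ab}(z)|+\|z\|\,|\psi_{ab}(\hat z)|.$$
Step 4 ensures that $\|z\|^2\Psi(\hat z)\le2\Psi(z)$. By Lagrange's identity,
$$\operatorname{dist}^2(z,\mathbb R\hat z)=\sum_{a<b}(z_a\hat z_b-z_b\hat z_a)^2\le2\Psi(z)+2\|z\|^2\Psi(\hat z)\le6\Psi(z).\tag{9}$$

*Estimation error.* Fix $a<b$ and write $Q=Q_{ab}$. For $i\in S$, let
$$\xi_S(i)=\sqrt{p(S\mid x)\,p_{S,\hat W_S}(i\mid x)}.$$
The fit for this pair uses $S=Q\cup R\cup\{i_a,i_b\}$. The point $(\xi_S(i_a)/\phi_a,\xi_S(i_b)/\phi_b)$ lies on the line spanned by $(\beta_{ab},\beta_{ba})$, and $|\psi_{ab}(z)|$ is the distance from $(z_a,z_b)$ to that line. Hence
$$\psi_{ab}(z)^2\le\frac{(u(i_a)-\xi_S(i_a))^2}{\phi_a^2}+\frac{(u(i_b)-\xi_S(i_b))^2}{\phi_b^2}.$$

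Consider the first term, conditional on $i_b=j$. The probability that $i_a=i$ cancels the denominator. Also, $R\cup\{i,j\}$ has the law of $R$ conditioned on containing $i$ and $j$, and this event has probability at least $m_l^{-2}$. The expectation of the term is therefore at most
$$\sum_{i\in v}\mathbb E\big[(u(i)-\xi_{Q\cup R}(i))^2\,\big|\,i,j\in R\big]\le m_l^2\,\mathbb E\sum_{i\in R}(u(i)-\xi_{Q\cup R}(i))^2\le g_{v,Q}(x).$$
The second term is symmetric. Thus $\mathbb E\Psi(z)\le2\sum_{a<b}g_{v,Q_{ab}}(x)$, and (6)–(9) complete the proof. ∎

**Proof of Lemma 4.** Once the training sample is fixed, the $g_{v,Q}$ are fixed functions with values in $[0,1]$. The set $Q_{ab}$ comes from a list of $2(s_l-1)$ labels, so it has at most $K^{2(s_l-1)}$ possible values. For each such value $Q$, we have $\mathbb E|Q\cup R|\le3s_l$. By (1),
$$\mathbb E_xg_{v,Q}(x)\le\bar g:=3\kappa s_lm_l^2/n_l.$$

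Let $\Gamma=\max_Q\sum_{t=1}^{q_0}g_{v,Q}(x_t)$, with the maximum over these values. The pool points are independent, and $e^z\le1+2z$ on $[0,1]$. Hence
$$\mathbb E\Gamma\le\log\mathbb Ee^\Gamma\le2q_0\bar g+2(s_l-1)\log K.$$

The algorithm treats the pool symmetrically, so we may choose $t$ uniformly at random. Condition on the pool, all lower heights and all representatives drawn at $v$. These are independent of $t$ and of the current batches. Condition also on the set $I$ of other points in the batch of $t$.

Now $Q_{ab}$ is determined, while $t$ is uniform over the $q_0-s_l+1\ge q_0/2$ points outside $I$. The conditional mean of $g_{v,Q_{ab}}(x_t)$ is therefore at most $2\Gamma/q_0$. Taking expectations proves the lemma. ∎

**Proof of Theorem 1.** *Aborting.* Consider a class of probability $\pi\ge8\log(k/\eta)/k$. By Chernoff's bound, it receives at least $k\pi/2$ copies except with probability $\eta/k$. So, with probability at least $1-\eta$, every copy has probability at most $8\log(k/\eta)/k$.

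In that case each abort threshold is at least six times the corresponding mean, and it is at least $96\log(k/\eta)$. A binomial variable exceeds such a threshold $T$ with probability at most $2^{-T}$. A union bound over labels and heights shows that the total probability of aborting is at most $2\eta$.

*Accuracy.* Fix a good sample on which the algorithm does not abort. Sum Lemma 4 over the $K/(s_lm_l)$ nodes of height $l$. The first terms sum to $12\kappa/(Ad)$. The second terms vanish unless $m_l=m$, and then they sum to at most $4(\log K)/A$.

The leaves have zero error, and $(1+2/L)^L\le e^2$. Iterating Lemma 3 gives
$$\mathbb E\,\mathrm{err}_t(\mathrm{root})\le24e^2L\binom{2L}2\frac{12\kappa/d+4\log K}{A}\le\eta,$$
once $C_0$ is large enough in terms of $c_0$.

Both $u_t$ and $f_{t,\mathrm{root}}$ are nonnegative unit vectors, so
$$\|u_t-f_{t,\mathrm{root}}\|^2=2\big(1-\langle u_t,f_{t,\mathrm{root}}\rangle\big)\le2\,\mathrm{err}_t(\mathrm{root}).$$
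Merging copies does not increase $H^2$. A bad sample or an abort has probability at most $3\eta$, and $H^2\le2$ always. The expected $H^2$ error before the final mixing is therefore at most $8\eta$. Mixing moves the distribution by at most $2\eta$ in $H^2$, so
$$\mathbb EH^2(p^*(\cdot\mid x_t),\hat p_t)\le20\eta.$$
Every entry of $\hat p_t$ is at least $\eta/k$. By (2), the expected excess cross entropy is at most $20\eta(2+\log(k/\eta))$. This is at most $\epsilon$ when $c_0$ is small enough.

*Cost.* The algorithm draws at most $K+n_L+q_0=\tilde O(kmd/\epsilon)$ examples. At height $l$, the abort test ensures that $n_S=\tilde O(Adm_l|S|)$. Also $|S|\le2s_l+|R|$, so $\mathbb E|S|^2=O(s_l^2)$. By Lemma 2, one fit has expected cost $\tilde O(B^2d^4Am_ls_l^2)$, which also covers drawing $R$.

The number of fits at this height, per pool, is
$$\frac K{s_lm_l}\cdot\frac{q_0}{s_l}\cdot\binom{2L}2.$$
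All the fits for one pool thus cost $\tilde O(B^2d^4AKq_0)$. The other steps cost $\tilde O(Kd)$ per point. Reading and indexing the sample costs $\tilde O(Ad^2Km)$, which is dominated because $m\le K/m$. There are $\lceil q/q_0\rceil$ pools, so the total is $\tilde O(B^2d^4AK(q+q_0))$, as claimed. ∎

### A.4 Hardness of Learning the Weights

**Proof of Theorem 2.** Let the lists be $a_1,\dots,a_N$ and $b_1,\dots,b_N$. Call orthogonal vectors from opposite lists *partners*. We must decide whether every $a_i$ has a partner. Let $\Delta=\lceil N^\nu\rceil$ for a small constant $\nu>0$ chosen below. Assume that $r\le\Delta^{1/4}$ and that $N$ is large.

*Step 1: reduce the degrees.* Test each $b_j$ in turn against $\lceil3(N/\Delta)\log N\rceil$ random vectors $a_i$. If this finds an undeleted partner, scan the first list and delete all partners of $b_j$. With probability at least $1-N^{-2}$, every $b_j$ ends with at most $\Delta$ undeleted partners. We assume this from now on.

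At most $N/\sqrt\Delta$ scans delete more than $\sqrt\Delta$ vectors. A $b_j$ with at most $\sqrt\Delta$ undeleted partners causes a scan with probability $O(\log N/\sqrt\Delta)$. The expected time is thus $O(rN^2\log N/\sqrt\Delta)$.

*Step 2: construct the examples.* Split the remaining $a_i$ into $\Delta^2$ blocks of size $O(N/\Delta^2)$, and write $\ell(i)$ for the block of $a_i$. The classes are $0,1,\dots,N$.

A feature vector consists of an address and a payload. Choose distinct $\sigma_1,\dots,\sigma_N\in\{\pm1\}^{\lceil\log_2N\rceil}$, and let $\alpha_j=(\sigma_j,1)$ be the address of class $j$. Payloads lie in $\mathbb R^r\times\mathbb R\times\mathbb R^{\Delta^2}$. Let $Z_j$ consist of the payloads

- $(2r\,\mathbf e_s,1,0)$ for each coordinate $s$ at which $b_j$ is zero;
- $(0,1,-\Delta^2\mathbf e_\ell)$ for each block $\ell$;
- $(0,2\Delta+1,\mathbf 1)$ and $z_0=(0,1,0)$.

We use two kinds of example.

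- The *control examples* of $j$ are $(\alpha_j;z)$ with label $j$ and $(\alpha_j;-z)$ with label 0, for each $z\in Z_j$, together with $(2\alpha_j;-z_0)$ with label 0.
- The *query example* of a remaining $a_i$ is $12\,(0;a_i,1,\mathbf e_{\ell(i)})$ with label 0.

There are $O(N\Delta^2)$ examples, and we can write them down without knowing any partners.

*Step 3: exhibit a softmax model.* Let $T_j$ be the set of blocks containing a remaining partner of $b_j$, so that $|T_j|\le\Delta$. Set $w_0=0$ and
$$w_j=\big(4\Delta^2(\sigma_j,-\lceil\log_2N\rceil);\ \theta_j\big),\qquad\theta_j=(-2b_j,\,1,\,-2\cdot\mathbf 1_{T_j}).$$

For $z\in Z_j$ we have $\langle\theta_j,z\rangle\ge1$, and $|\langle\theta_{j'},z\rangle|\le4\Delta^2$ for every $j'$. The address $\alpha_j$ contributes zero to the score of $j$, and at most $-8\Delta^2$ to that of any other nonzero class. So each control example is classified correctly with margin at least 1.

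The same is true of the query examples. Indeed, $\langle\theta_j,(a_i,1,\mathbf e_{\ell(i)})\rangle\le-1$ for every $j$, because either $\langle a_i,b_j\rangle\ge1$ or $\ell(i)\in T_j$.

Scale the features by a common factor into the unit ball. Scale the weights by a common factor so that all margins are at least $6\log N$, and call the result $W^*$. Let $x$ be uniform over the examples and let $y\sim p_{W^*}(\cdot\mid x)$. Assumptions 1 and 2 hold with known bounds $d,B\le\Delta^{O(1)}$, where the exponent is an absolute constant. The label $y$ differs from the listed label with probability at most $N^{-5}$.

Run the learner with $\epsilon=\Delta^{-4}$, supplying the listed labels. It takes time $N^{2-\delta}\Delta^{O(C)}$, which is $O(N^{2-\delta/2})$ for small $\nu$. It sees at most $N^2$ examples, so using the listed labels changes its success probability by at most $N^{-3}$.

Call an example *wrong* if its listed label is not the unique maximizer of the learned scores. The learned probability of that label is then at most $1/2$, so Pinsker's inequality gives excess cross entropy at least $1/4$ there. When the learner succeeds, only $O(N/\Delta^2)$ examples are wrong.

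*Step 4: decode.* Fix a class $j$ with no wrong control example. Subtract the learned parameters of class 0 from those of class $j$. Let $\theta=(\omega,\chi,\tau)$ be the payload part of the difference, $\beta$ its bias, and $\rho$ the inner product of its address part with $\alpha_j$.

Subtracting the inequalities for $(\alpha_j;z)$ and $(\alpha_j;-z)$ gives $\langle\theta,z\rangle>0$ for all $z\in Z_j$. Hence
$$\chi>0,\qquad\omega_s>-\frac\chi{2r}\ \text{ wherever $b_j$ is zero},\qquad\tau_\ell<\frac\chi{\Delta^2},\qquad\sum_\ell\tau_\ell>-(2\Delta+1)\chi.\tag{10}$$
We also have $\beta+\rho+\chi>0$ and $\beta+2\rho-\chi<0$, which imply $\beta>-3\chi$.

Suppose that $a_i$ is a remaining partner of $b_j$ whose query example is not wrong. Then
$$12\big(\langle\omega,a_i\rangle+\chi+\tau_{\ell(i)}\big)+\beta<0,$$
and (10) gives $\langle\omega,a_i\rangle\ge-\chi/2$. Therefore $\tau_{\ell(i)}<-\chi/4$. The last two inequalities in (10) allow fewer than $8\Delta+8$ blocks with this property.

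So, for each $j$, test $b_j$ against the $8\Delta+8$ blocks with the smallest $\tau_\ell$, and mark the partners found. This takes $O(rN^2/\Delta)$ time. Each wrong example spoils one query or one class, and a class has at most $\Delta$ remaining partners. Thus only $O(N/\Delta)$ remaining vectors that have a partner stay unmarked.

Check the unmarked vectors by exhaustive search, stopping at the first one without a partner. This takes another $O(rN^2/\Delta)$ time and decides the instance.

Whenever the procedure finishes, its answer is correct. For small enough $\nu$ and some $0<\gamma\le\nu/4$, it finishes in time $O(N^{2-\gamma})$ with probability at least $1/2$. Stopping at that time and repeating gives the required algorithm.

*Step 5: supply a label metric.* Let $B_0$ be the known bound on the rows of $W^*$, and let $c'=\lceil1/\nu\rceil+1$. Assign distinct points $\lambda_j\in\{0,\dots,\Delta-1\}^{c'}$ to the classes. Append $2B_0\lambda_j$ to $w_j^*$ and append zeros to the features. The label distribution is unchanged.

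The metric $D(i,j)=2B_0\|\lambda_i-\lambda_j\|_2$ is known to the reduction and has doubling dimension $O(c')$. Distinct classes are at distance at least $2B_0$, so
$$D(i,j)\le\|w_i^*-w_j^*\|_2\le\sqrt2\,D(i,j).$$
The norm bound grows by a factor $O(\Delta\sqrt{c'})$, and $c'$ is a constant. The preceding argument therefore applies to a learner that is given $D$. ∎
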